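\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\ld}{\backslash}
\newcommand{\pow}[1]{\mathcal{P}(#1)}
\newcommand{\A}{\mathbf{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ov}{\overline}
\newcommand{\EXPTIME}{\textit{EXPTIME}}
\newcommand{\PTIME}{\textit{PTIME}}

\title{Complexity of embedding unital residuated groupoids\\
into residuated Boolean algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
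Residuated groupoids are the models of the Nonassociative Lambek Calculus, and residuated Boolean algebras are the models of its extension by classical logic. Without the unit, every model of the first kind embeds into a model of the second kind. We ask which finite models embed when the unit has to be preserved, and we prove that this problem is \EXPTIME-complete. The input is a total algebra given by its tables, and the embedding has to respect only the order, the product, the residuals and the unit. The problem is hard already for commutative lattice-ordered algebras, but it is decidable in polynomial time if the embedding must also preserve meets, or joins. We also show that the smallest Boolean extension can have doubly exponential size, and that the embeddable algebras cannot be axiomatized by universal sentences with a bounded number of variables.
\end{abstract}

\section{Introduction and preliminaries}

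The Nonassociative Lambek Calculus (NL) goes back to Lambek \cite{lambek}. It has a product \(\otimes\) and two residuals \(\ld\) and \(/\), and it assumes nothing about them except residuation. We write NL1 for NL with the constant \(1\). Its models are the following structures.

\begin{definition}
A \emph{unital residuated groupoid} is a structure \(\A=(A,\otimes,\ld,/,1,\leq)\), where \(\leq\) is a partial order and for all \(a,b,c\in A\) we have \(1\otimes a=a=a\otimes 1\) and
\[
a\otimes b\leq c \quad\text{iff}\quad b\leq a\ld c \quad\text{iff}\quad a\leq c/b .
\]
\end{definition}

The finitary consequence relation is in \PTIME\ both for NL (Buszkowski \cite{busz05}) and for NL1 (Buli\'nska \cite{bulinska}). Adding the classical connectives to NL1 gives the Boolean Full Nonassociative Lambek Calculus (BFNL); see \cite{busz21,placzek}. It is the logic of the following algebras.

\begin{definition}
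A \emph{residuated Boolean algebra} is a unital residuated groupoid whose order is a Boolean lattice, taken together with the Boolean operations.
\end{definition}

P{\l}aczek \cite{placzek} proves that the finitary consequence relation of BFNL is in \EXPTIME. His main step is an exponential test of whether a finite partial structure with negation embeds into a residuated Boolean algebra. The method comes from Shkatov and Van Alten \cite{shkatov}, who prove that the universal theory of bounded residuated distributive lattice-ordered groupoids, without a unit, is \EXPTIME-complete.

In this paper we ask the embedding question for structures which are total but have no Boolean operations. In other words, we ask to which finite models of NL1 classical logic can be added.

\begin{definition}
An \emph{embedding} is a map \(\mu\) which preserves \(\otimes,\ld,/,1\) and satisfies: \(a\leq b\) iff \(\mu(a)\leq\mu(b)\). A unital residuated groupoid is \emph{embeddable} if it has an embedding into some residuated Boolean algebra. The \emph{embedding problem} is to decide whether a finite unital residuated groupoid, given by its tables, is embeddable.
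\end{definition}

Without the unit the answer is always positive, by a standard construction. For \(X,Y\subseteq A\) let \(X\otimes Y\) be the downset generated by all \(x\otimes y\) with \(x\in X\) and \(y\in Y\). This product on \(\pow{A}\) is residuated, and the principal downsets form a copy of \(\A\). The answer is also positive if we keep the unit and replace Boolean algebras by Heyting algebras, since we may restrict this construction to downsets.

The unit and the complement together do impose new laws. Below the unit of a residuated Boolean algebra the product equals the meet, so the three-element {\L}ukasiewicz chain is not embeddable. This effect is known from relational models. Kuznetsov \cite[Section 2]{kuznetsov} discusses examples of it due to Buszkowski and to Andr\'eka and Mikul\'as. One could expect that a few laws of this kind describe the embeddable algebras. We prove that they do not.

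\begin{enumerate}[(1)]
\item The embedding problem is \EXPTIME-complete. This holds even for commutative lattice-ordered algebras with exactly four elements \(a\leq 1\) (Theorem~\ref{main}). For lattice-ordered algebras, the existence of an embedding which also preserves binary meets, or binary joins, is in \PTIME\ (Theorem~\ref{upper}).
\item An embeddable algebra with \(n\) elements embeds into a residuated Boolean algebra with at most \(2^{2^n}\) elements. For some \(\varepsilon>0\) and infinitely many \(n\), there is one which needs at least \(2^{2^{n^\varepsilon}}\) elements (Theorems~\ref{upper} and~\ref{size}).
\item The embeddable algebras have no finite first-order axiomatization, and no universal axiomatization with a bounded number of variables (Theorem~\ref{axioms}).
\end{enumerate}

A lower bound for a consequence relation, such as the one in \cite{shkatov}, does not give (1). There a computation is described by a short list of assumptions, and the algebra which they generate may be very large. Here the whole algebra, closed under the product and both residuals, must have polynomial size. It must also be a correct model of NL1 whether or not the computation accepts.

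The closest earlier result known to us concerns posets. Van Alten \cite{vanalten} proves that it is NP-complete to decide whether a finite poset embeds into a distributive lattice with preservation of the existing meets and joins. Egrot \cite{egrot} proves that the posets which embed in this way are not finitely axiomatizable. Our embeddings are not asked to preserve any meet or join, and the main step of our proof is to make the unit enforce a chosen list of them. Jipsen, J\'onsson and Rafter \cite{jjr} study the opposite extension problem, in which the Boolean structure is given and a unit is to be added. Representability by binary relations is a different requirement, which is undecidable for finite relation algebras \cite{hirsch}.

In the second section we obtain the upper bounds, by a small change in the method of \cite{placzek,shkatov}. In the third section we introduce networks of lattices and turn each network into a total algebra of polynomial size. In the last section we encode alternating computations in networks and derive the main theorems.

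\section{The upper bound of complexity}

We write \(X-Y\) for the difference of sets, since \(\ld\) denotes a residual.

\subsection{Residuated frames}

\begin{definition}
A \emph{residuated frame} is a triple \((P,I,R)\), where \(I\subseteq P\), \(R\subseteq P^3\) and:
\begin{enumerate}
\item[(U1)] for every \(x\in P\) there are \(e,e'\in I\) with \(R(e,x,x)\) and \(R(x,e',x)\);
\item[(U2)] if \(e\in I\), and \(R(e,x,z)\) or \(R(x,e,z)\), then \(x=z\).
\end{enumerate}
Its \emph{complex algebra} is the residuated Boolean algebra \(\pow{P}\) with the unit \(I\) and the operations
\begin{gather*}
X\otimes Y=\{z: R(x,y,z)\text{ for some }x\in X,\ y\in Y\},\\
X\ld Z=\{y: X\otimes\{y\}\subseteq Z\},\qquad Z/Y=\{x:\{x\}\otimes Y\subseteq Z\}.
\end{gather*}
\end{definition}

We use the representation theorem of J\'onsson and Tarski \cite{jt} in the form given in \cite[Section 3.3]{placzek}. Every residuated Boolean algebra is isomorphic to a subalgebra of the complex algebra of a residuated frame whose points are its prime filters. So it suffices to consider embeddings into complex algebras.

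\subsection{Upsets}

Let \(\A\) be a unital residuated groupoid. For upsets \(F,G,H\) of \(\A\), possibly empty, we write \(\R(F,G,H)\) if the following three conditions hold:
\begin{itemize}
\item \(a\otimes b\in H\) for all \(a\in F\) and \(b\in G\);
\item if \(1\in F\), then \(G=H\);
\item if \(1\in G\), then \(F=H\).
\end{itemize}
In \cite{placzek} the last two conditions follow from the first, because of negation. Here we have to impose them.

\begin{lemma}\label{upsets}
The algebra \(\A\) is embeddable if, and only if, there is a family \(\F\) of upsets of \(\A\) such that for all \(a,b,c\in A\):
\begin{enumerate}
\item[\textup{(S)}] if \(a\not\leq b\), then some \(F\in\F\) contains \(a\) and not \(b\);
\item[\textup{(M\(\otimes\))}] if \(H\in\F\) and \(a\otimes b\in H\), then \(\R(F,G,H)\) for some \(F,G\in\F\) with \(a\in F\), \(b\in G\);
\item[\textup{(M\(\ld\))}] if \(G\in\F\) and \(a\ld c\notin G\), then \(\R(F,G,H)\) for some \(F,H\in\F\) with \(a\in F\), \(c\notin H\);
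\item[\textup{(M\(/\))}] if \(F\in\F\) and \(c/b\notin F\), then \(\R(F,G,H)\) for some \(G,H\in\F\) with \(b\in G\), \(c\notin H\).
\end{enumerate}
In this case \(\iota(a)=\{F\in\F:a\in F\}\) is an embedding into the complex algebra of a frame on \(\F\).
\end{lemma}

\begin{proof}
Let \(\mu\) embed \(\A\) into the complex algebra of \((P,I,R)\). For \(x\in P\) we put \(F_x=\{a:x\in\mu(a)\}\). Since \(\mu(1)=I\), condition (U2) shows that \(R(x,y,z)\) implies \(\R(F_x,F_y,F_z)\). The four conditions for \(\{F_x:x\in P\}\) now follow from the definition of the complex algebra.

Conversely, let \(\F\) be given. We show that \((\F,\iota(1),\R)\) is a residuated frame. Condition (U2) is part of the definition of \(\R\). Let \(F\in\F\). If \(1\in F\), we apply (M\(\otimes\)) to \(1\otimes1\in F\). Otherwise we apply (M\(\ld\)) to \(1\ld1\notin F\). In both cases we obtain \(E\in\iota(1)\) with \(\R(E,F,F)\). The other half of (U1) is symmetric.

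By (S), \(\iota\) is an order embedding. The definition of \(\R\) gives \(\iota(a)\otimes\iota(b)\subseteq\iota(a\otimes b)\). By residuation, \(\iota(a\ld c)\subseteq\iota(a)\ld\iota(c)\) and \(\iota(c/b)\subseteq\iota(c)/\iota(b)\). The three converse inclusions are the three conditions (M).
\end{proof}

\begin{theorem}\label{upper}
Let \(\A\) be a unital residuated groupoid with \(n\) elements.
\begin{enumerate}[(i)]
\item We can decide in time \(2^{\mathcal{O}(n)}\) whether \(\A\) is embeddable. If it is, then it embeds into a residuated Boolean algebra with at most \(2^{2^n}\) elements.
\item If \((A,\leq)\) is a meet-semilattice, then we can decide in polynomial time whether \(\A\) has an embedding into a residuated Boolean algebra which preserves binary meets. The same holds for join-semilattices and binary joins.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the elimination algorithm of \cite{placzek,shkatov}.
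\begin{enumerate}[Step 1.]
\item Let \(\F\) be the family of all upsets.
\item While some member of \(\F\) lacks, in \(\F\), the witnesses required by one of the conditions (M), delete it.
\item Accept if the remaining family satisfies (S).
\end{enumerate}
A subfamily satisfying the conditions (M) never loses a member, so Step 2 finds the largest such subfamily. Condition (S) passes to larger families. Hence the algorithm is correct by Lemma~\ref{upsets}. Its time is polynomial in \(n\) and the size of the initial family, which is at most \(2^n\). This proves (i).

If \(\mu\) preserves binary meets, then every \(F_x\) is empty or principal. Conversely, if every member of \(\F\) is empty or principal, then \(\iota\) preserves binary meets. So for (ii) we start with these \(n+1\) upsets. For joins we start with \(A\) and the complements of the principal downsets.
\end{proof}

\section{Networks of lattices}

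In this section we build an algebra \(\A(\N)\) from a system \(\N\) of lattices and maps. We place the lattices and the sets of maps one above another, so that joins and meets create no new elements. Then we add a unit consisting of two halves. Propositions~\ref{rep-emb} and~\ref{emb-rep} show that \(\A(\N)\) is embeddable exactly when \(\N\) can be represented by sets and binary relations.

\subsection{Networks}

A map \(g:K\to K'\) between finite lattices is \emph{additive} if it preserves \(\bot\) and binary joins. Then for every \(c\in K'\) there is a largest \(a\) with \(g(a)\leq c\), which we denote by \(g^\sharp(c)\). The constant map with value \(\bot\) is denoted by \(0\).

A \emph{set representation} of \(K\) is an order embedding \(h:K\to\pow{V}\) with \(h(\bot)=\emptyset\) and \(h(\top)=V\). It need not preserve joins or meets. Let \(h:K\to\pow{V}\) and \(h':K'\to\pow{V'}\) be set representations. A relation \(\rho\subseteq V\times V'\) \emph{realizes} \(g\) if for all \(a\in K\) and \(c\in K'\)
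\[
h'(g(a))=\rho[h(a)]\qquad\text{and}\qquad h(g^\sharp(c))=\{v\in V:\rho[v]\subseteq h'(c)\}.
\]
Here \(\rho[\,\cdot\,]\) is the image under \(\rho\). The empty relation realizes \(0\).

\begin{definition}
A \emph{network} \(\N\) consists of finite lattices \(K_1,\dots,K_r\) with at least two elements each, a set of indices called \emph{switches}, and, for all \(p\neq q\), a set \(O_{pq}\) of additive maps from \(K_p\) to \(K_q\). We require:
\begin{enumerate}
\item[(N1)] if \(p\) is a switch, then \(K_p\) is the four-element Boolean lattice \(\{\bot,\alpha,\beta,\top\}\);
\item[(N2)] \(O_{pq}\) contains \(0\) and is closed under pointwise joins, so it is a lattice;
\item[(N3)] if \(p>q\), then \(O_{pq}\) is a chain.
\end{enumerate}
A \emph{representation} of \(\N\) is a family of set representations \(h_p:K_p\to\pow{V_p}\) such that:
\begin{enumerate}
\item[(R1)] if \(p\) is a switch, then \(h_p(\alpha)\) and \(h_p(\beta)\) partition \(V_p\);
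\item[(R2)] every \(g\in O_{pq}\) is realized by some relation between \(V_p\) and \(V_q\).
\end{enumerate}
\end{definition}

\subsection{The algebra of a network}

We fix a network \(\N\) and put \(d_p=3r^3+2rp^2+p\). For \(p\neq q\), the number
\[
d_q-d_p=2r(q^2-p^2)+(q-p)
\]
determines \(q-p\), by its residue modulo \(2r\), and then it determines \(q+p\). So these differences are pairwise distinct. They are nonzero and smaller than every \(d_p\). Hence we may define lattices \(L_i\) for \(i\in\mathbb{Z}\), called \emph{levels}, by
\[
L_{d_p}=K_p,\qquad L_{d_q-d_p}=O_{pq}\quad(p\neq q),\qquad L_0=\{\bot<\nu\}.
\]
All the other levels have one element. By (N3), \(L_i\) is a chain for \(i\leq 0\).

We define products \(\circ:L_i\times L_j\to L_{i+j}\) as follows.
\begin{itemize}
\item For \(g\in O_{pq}\) and \(a\in K_p\) we put \(g\circ a=a\circ g=g(a)\).
\item For a switch \(p\) and \(a\in K_p\), the element \(\nu\circ a=a\circ\nu\) is the image of \(a\) under the automorphism which exchanges \(\alpha\) and \(\beta\).
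\item All the other products are \(\bot\).
\end{itemize}
These products are additive in each argument. So for \(a\in L_i\) and \(c\in L_k\) there is a largest \(b\in L_{k-i}\) with \(a\circ b\leq c\). We denote it by \(a\to c\).

For \(c\in L_k\), let \([k,c]\) be the element of \(\prod_i L_i\) whose coordinates are \(\top\) below \(k\), \(c\) at \(k\), and \(\bot\) above \(k\). These elements form a finite sublattice \(D\) of the product. We have \([j,b]\leq[k,c]\) whenever \(j<k\). Moreover, if \(b\neq\bot\) or \(c\neq\top\), then
\begin{equation}\label{order}
[j,b]\leq[k,c]\quad\text{iff}\quad j<k,\ \text{ or }\ j=k\text{ and }b\leq c .
\end{equation}
Every element of \(D\) other than \(\bot\) has a unique form \([i,a]\) with \(a\neq\bot\). Every element other than \(\top\) has a unique form \([k,c]\) with \(c\neq\top\). For \(a,b\neq\bot\) and \(c\neq\top\) we define
\[
[i,a]\cdot[j,b]=[i+j,\,a\circ b],\qquad [i,a]\to[k,c]=[k-i,\,a\to c].
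\]
We also put \(x\cdot\bot=\bot\cdot x=\bot\) and \(\bot\to x=x\to\top=\top\). The product is commutative, and \eqref{order} shows that \(xy\leq z\) iff \(y\leq x\to z\).

We call two elements of \(D\) \emph{compatible} if they are comparable, or if they are \([d_p,a]\) and \([d_p,b]\) for one switch \(p\).

\begin{lemma}\label{compatible}
Let \(x,y,z\in D\).
\begin{enumerate}[(i)]
\item The element \(xy\) is compatible with \(x\) and with \(y\), and \(x\to z\) is compatible with \(z\).
\item If \(x\) and \(y\) are incomparable, then \(x\leq xy\) and \(y\leq xy\).
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds are comparable with every element. So let \(x=[i,a]\), \(y=[j,b]\), \(z=[k,c]\), where \(a,b\neq\bot\) and \(c\neq\top\).

If \(i\neq0\), then \(i+j\neq j\) and \(k-i\neq k\). Hence \(xy\) is comparable with \(y\), and \(x\to z\) with \(z\). Let \(i=0\). Either \(L_j\) is the level of a switch or \(a\circ b=\bot\). Either \(L_k\) is the level of a switch or \(a\to c=\top\). Together with commutativity this proves (i).

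If \(x\) and \(y\) are incomparable, then \(i=j\) and \(L_i\) is not a chain. So \(i>0\) and \(i+j>i\), which proves (ii).
\end{proof}

Now we add the unit. For \(S\subseteq\{0,1\}\) and \(x\in D\), let \(x^S=x\) if \(S\neq\emptyset\), and let \(x^\emptyset=\bot\).

\begin{definition}
The algebra \(\A(\N)\) is the lattice \(\pow{\{0,1\}}\times D\) with the product
\[
(S,x)\otimes(T,y)=(S\cap T,\ xy\vee x^T\vee y^S).
\]
\end{definition}

This product is commutative and its unit is \((\{0,1\},\bot)\). The inequality \((S,x)\otimes(T,y)\leq(U,z)\) says that \(S\cap T\subseteq U\), \(y\leq x\to z\), \(x^T\leq z\) and \(y^S\leq z\). So the residuals exist, and \((S,x)\ld(U,z)=(T,y)\), where
\begin{equation}\label{residual}
T=\begin{cases}U\cup(\{0,1\}-S)&\text{if }x\leq z,\\ \emptyset&\text{otherwise,}\end{cases}
\qquad
y=\begin{cases}x\to z&\text{if }S=\emptyset,\\ (x\to z)\wedge z&\text{otherwise.}\end{cases}
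\end{equation}
Thus \(\A(\N)\) is a commutative, lattice-ordered, unital residuated groupoid with exactly four elements \(a\leq1\). At most \(r^2+1\) levels have more than one element, so the tables of \(\A(\N)\) can be computed from the tables of \(\N\) in polynomial time.

\subsection{Embeddings}

\begin{proposition}\label{rep-emb}
If \(\N\) has a representation, then \(\A(\N)\) is embeddable.
\end{proposition}

\begin{proof}
Let \(h_p:K_p\to\pow{V_p}\) form a representation. For \(g\in O_{pq}\) we put
\[
\rho_g=\{(v,w)\in V_p\times V_q:\text{ for all }a\in K_p,\text{ if }v\in h_p(a),\text{ then }w\in h_q(g(a))\}.
\]
This relation contains every relation which realizes \(g\). It also satisfies \(\rho_g[h_p(a)]\subseteq h_q(g(a))\), and hence \(\rho_g[h_p(g^\sharp(c))]\subseteq h_q(c)\). So \(\rho_g\) realizes \(g\), by (R2). Clearly \(g\leq g'\) implies \(\rho_g\subseteq\rho_{g'}\).

\medskip\noindent\emph{Step 1: the levels.}
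We choose set representations \(\eta_i:L_i\to\pow{W_i}\), with the sets \(W_i\) made pairwise disjoint. For \(i=d_p\) we take \(h_p\). For every other \(i\) we take \(W_i=L_i-\{\bot\}\) and \(\eta_i(a)=\{w\in W_i:w\leq a\}\).

Let \(Q\) be the ternary relation with the following triples:
\begin{itemize}
\item \((g,v,w)\) and \((v,g,w)\), where \(g\in O_{pq}-\{0\}\) and \((v,w)\in\rho_g\);
\item \((\nu,v,w)\) and \((v,\nu,w)\), where \(v,w\) lie in different blocks of the partition (R1) of one switch.
\end{itemize}
We write \(X\circ Y\) for the product of sets given by \(Q\). We claim that for \(a\in L_i\), \(b\in L_j\) and \(c\in L_{i+j}\)
\begin{equation}\label{levels}
\eta_i(a)\circ\eta_j(b)=\eta_{i+j}(a\circ b),\qquad
\{w\in W_j:\eta_i(a)\circ\{w\}\subseteq\eta_{i+j}(c)\}=\eta_j(a\to c).
\end{equation}
Let \(i=d_q-d_p\) and \(j=d_p\), with \(p\neq q\). Both equalities hold because \(\rho_g\) realizes \(g\) and grows with \(g\). If these two levels come in the opposite order, the first equality follows by symmetry. The second one then says that \(h_q(g(a))\subseteq h_q(c)\) iff \(g(a)\leq c\), which is true. The same argument applies to \(L_0\) paired with the level of a switch, since the relation ``in different blocks'' realizes the exchange of \(\alpha\) and \(\beta\). For every other pair of levels, \(Q\) has no triples and the product is constantly \(\bot\). Then the two equalities read \(\emptyset=\emptyset\) and \(W_j=W_j\).

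\medskip\noindent\emph{Step 2: the lattice \(D\).}
Let \(W=\bigcup_i W_i\). The formula
\[
\eta([k,c])=\eta_k(c)\cup\bigcup_{i<k}W_i
\]
defines a set representation of \(D\) on \(W\). By (R1), it preserves the join and the meet of any two compatible elements. For \(v\in W_i\), \(w\in W_j\) and \(w'\in W_k\), let \(R_0(v,w,w')\) hold if \(k<i+j\) or \(Q(v,w,w')\). We show that \(\eta\) sends \(\cdot\) and \(\to\) to the product and the residual of sets given by \(R_0\).

The cases with a factor \(\bot\), and the cases \(\bot\to x\) and \(x\to\top\), are immediate. Let \(x=[i,a]\), \(y=[j,b]\), \(z=[k,c]\), where \(a,b\neq\bot\) and \(c\neq\top\). The sets \(\eta_i(a)\) and \(\eta_j(b)\) are nonempty. So the product of \(\eta(x)\) and \(\eta(y)\) consists of all \(W_l\) with \(l<i+j\), together with \(\eta_i(a)\circ\eta_j(b)\). By \eqref{levels}, it equals \(\eta(xy)\).

Next, consider the product of \(\eta(x)\) and \(\{w\}\), where \(w\in W_l\). If \(l<k-i\), it is contained in \(\eta(z)\). If \(l>k-i\), it contains \(W_k\), so it is not contained in \(\eta(z)\). If \(l=k-i\), then by \eqref{levels} it is contained in \(\eta(z)\) iff \(w\in\eta_l(a\to c)\). So the residual equals \(\eta(x\to z)\).

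\medskip\noindent\emph{Step 3: the unit.}
Let \(P\) be the disjoint union of \(I=\{0,1\}\) and \(W\). Let \(R\) consist of \(R_0\) and the triples \((e,e,e)\), \((e,w,w)\), \((w,e,w)\) for \(e\in I\) and \(w\in W\). This is a residuated frame with a commutative complex algebra. The map \(\mu(S,x)=S\cup\eta(x)\) is an order embedding, and it sends the unit to \(I\). We have
\[
\mu(S,x)\otimes\mu(T,y)=(S\cap T)\cup\eta(xy)\cup\eta(x^T)\cup\eta(y^S).
\]
The union of the last three sets is \(\eta(xy\vee x^T\vee y^S)\). This follows from Lemma~\ref{compatible}(i) if \(x^T\) and \(y^S\) are comparable, and from Lemma~\ref{compatible}(ii) otherwise. So \(\mu\) preserves the product.

A point \(e\in I\) belongs to \(\mu(S,x)\ld\mu(U,z)\) iff \(x\leq z\) and \(e\in U\cup(I-S)\). A point \(w\in W\) belongs to this set iff \(w\in\eta(x\to z)\) and, when \(S\neq\emptyset\), also \(w\in\eta(z)\). By Lemma~\ref{compatible}(i), this agrees with \eqref{residual}. So \(\mu\) preserves \(\ld\), and by commutativity also \(/\).
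\end{proof}

For the converse, let \(\mu\) be an arbitrary embedding of \(\A(\N)\) into the complex algebra of a frame \((P,I,R)\). We do not assume that it preserves the bounds. We write \(\ov{x}=\mu(\emptyset,x)\) for \(x\in D\), and \(E_i=\mu(\{i\},\bot)\) for \(i=0,1\). Then \(\ov{x}\otimes\ov{y}=\ov{xy}\), \(E_i\otimes\ov{x}=\ov{x}\) and \(E_i\subseteq I\). The next lemma is the reason for giving the unit two halves: each half forces joins with the other half to become unions.

\begin{lemma}\label{halves}
For all \((S,x)\) we have \(\mu(S,x)=\ov{x}\cup\bigcup_{i\in S}E_i\) and \(\mu(S,x)\cap\ov{\top}=\ov{x}\).
\end{lemma}

\begin{proof}
By \eqref{residual}, \(E_0\ld\mu(S,x)=\mu(S\cup\{1\},x)\). In particular \(E_0\ld\ov{\bot}=E_1\). Let \(v\) belong to \(E_0\ld\mu(S,x)\) and not to \(\mu(S,x)\). A triple \(R(e,v,w)\) with \(e\in E_0\) would give \(w\in\mu(S,x)\) and, by (U2), \(w=v\). So there is no such triple, and hence \(v\in E_0\ld\ov{\bot}=E_1\). Together with monotonicity this gives
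\[
\mu(S\cup\{1\},x)=\mu(S,x)\cup E_1 .
\]
The same holds with \(0\) and \(1\) exchanged, and the first equality follows.

Now let \(v\in E_0\cap\ov{\top}\). Since \(\ov{\top}=E_1\otimes\ov{\top}\), condition (U2) gives \(R(e,v,v)\) for some \(e\in E_1\). So \(v\in E_1\otimes E_0=\ov{\bot}\subseteq\ov{x}\). Likewise \(E_1\cap\ov{\top}\subseteq\ov{x}\). Hence the second equality follows from the first.
\end{proof}

\begin{proposition}\label{emb-rep}
If \(\A(\N)\) embeds into the complex algebra of \((P,I,R)\), then \(\N\) has a representation on pairwise disjoint subsets \(V_p\) of \(P\).
\end{proposition}

\begin{proof}
We put
\[
V_p=\ov{[d_p,\top]}-\ov{[d_p,\bot]},\qquad h_p(a)=\ov{[d_p,a]}\cap V_p .
\]
The sets \(V_p\) are pairwise disjoint, since \([d_p,\top]\leq[d_q,\bot]\) for \(p<q\). The set \(\ov{[d_p,a]}\) is the disjoint union of \(\ov{[d_p,\bot]}\) and \(h_p(a)\). So \(h_p\) is a set representation.

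We show (R1). Let \(p\) be a switch, \(x=[d_p,\alpha]\), \(y=[d_p,\beta]\) and \(\ell=[0,\nu]\). Then \(\ell x=y\), \(\ell y=x\) and \(\ell\to x=y\). By Lemma~\ref{halves}, the set \(M=\mu(\{1\},\ell)\) equals \(\ov{\ell}\cup E_1\). Therefore
\[
\ov{x\vee y}=M\otimes\ov{x}=(\ov{\ell}\otimes\ov{x})\cup(E_1\otimes\ov{x})=\ov{y}\cup\ov{x}.
\]
Moreover, \(M\otimes(\ov{x}\cap\ov{y})\subseteq(\ov{\ell}\otimes\ov{y})\cup(E_1\otimes\ov{x})=\ov{x}\). So \(\ov{x}\cap\ov{y}\) is contained in \(M\ld\ov{x}\), which by \eqref{residual} is \(\mu(T,x\wedge y)\) for some \(T\). Lemma~\ref{halves} gives \(\ov{x}\cap\ov{y}\subseteq\ov{x\wedge y}\). Since \(x\vee y=[d_p,\top]\) and \(x\wedge y=[d_p,\bot]\), we obtain (R1).

We show (R2). Let \(g\in O_{pq}-\{0\}\) and \(\ell=[d_q-d_p,g]\). We define
\[
\rho=\{(v,w)\in V_p\times V_q: w\in\ov{\ell}\otimes\{v\}\}.
\]
For \(a\neq\bot\) and \(c\neq\top\) we have
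\[
\ell\cdot[d_p,a]=[d_q,g(a)],\qquad \ell\to[d_q,c]=[d_p,g^\sharp(c)].
\]
The second equality with \(c=\bot\) gives \(\ell\cdot[d_p,\bot]\leq[d_q,\bot]\). So \(\ov{\ell}\otimes\ov{[d_p,\bot]}\) is disjoint from \(V_q\), and the first equality gives
\[
h_q(g(a))=V_q\cap(\ov{\ell}\otimes h_p(a))=\rho[h_p(a)].
\]
Let \(v\in V_p\). Then \(\ov{\ell}\otimes\{v\}\subseteq\ov{[d_q,\top]}\). Hence \(\rho[v]\subseteq h_q(c)\) iff \(\ov{\ell}\otimes\{v\}\subseteq\ov{[d_q,c]}\), that is, iff \(v\in\ov{\ell}\ld\ov{[d_q,c]}\). By \eqref{residual}, the last set is \(\mu(T,[d_p,g^\sharp(c)])\) for some \(T\). By Lemma~\ref{halves}, it contains \(v\) iff \(v\in h_p(g^\sharp(c))\). The cases \(a=\bot\) and \(c=\top\) are trivial, so \(\rho\) realizes \(g\).
\end{proof}

\subsection{Enforcing joins and meets}

Let \(K\) be a finite lattice and \(a,b\in K\). We define two additive maps between \(K\) and the lattice \(\{\bot,\alpha,\beta,\top\}\). The map \(j_{a,b}\) goes into \(K\) and sends \(\alpha\) to \(a\) and \(\beta\) to \(b\). The map \(m_{a,b}\) goes out of \(K\) and is given by
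\[
\alpha\leq m_{a,b}(c)\ \text{ iff }\ c\not\leq a,\qquad \beta\leq m_{a,b}(c)\ \text{ iff }\ c\not\leq b .
\]
Then \(m_{a,b}^\sharp\) sends \(\beta,\alpha,\bot\) to \(a,b,a\wedge b\), respectively, and \(m_{a,b}\vee m_{a',b'}=m_{a\wedge a',\,b\wedge b'}\).

\begin{lemma}\label{enforce}
Let \(h:K\to\pow{V}\) and \(h':\{\bot,\alpha,\beta,\top\}\to\pow{V'}\) be set representations, and let \(h'(\alpha)\) and \(h'(\beta)\) partition \(V'\).
\begin{enumerate}[(i)]
\item Some relation realizes \(j_{a,b}\) iff \(h(a\vee b)=h(a)\cup h(b)\).
\item Some relation realizes \(m_{a,b}\) iff \(h(a\wedge b)=h(a)\cap h(b)\).
\end{enumerate}
\end{lemma}

\begin{proof}
If \(\rho\) realizes \(j_{a,b}\), then \(h(a\vee b)=\rho[V']=\rho[h'(\alpha)]\cup\rho[h'(\beta)]=h(a)\cup h(b)\). Conversely, we take
\[
\rho=(h'(\alpha)\times h(a))\cup(h'(\beta)\times h(b)).
\]
The images of \(h'(\alpha)\), \(h'(\beta)\), \(V'\) are \(h(a)\), \(h(b)\), \(h(a)\cup h(b)\). For \(v\in h'(\alpha)\) we have \(\rho[v]\subseteq h(c)\) iff \(a\leq c\) iff \(\alpha\leq j_{a,b}^\sharp(c)\), and similarly for \(\beta\). This proves (i).

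Let \(\rho\) realize \(m_{a,b}\). Then \(v\in h(a)\cap h(b)\) iff \(\rho[v]\subseteq h'(\beta)\cap h'(\alpha)=\emptyset\) iff \(v\in h(a\wedge b)\). Conversely, we take
\[
\rho=((V-h(a))\times h'(\alpha))\cup((V-h(b))\times h'(\beta)).
\]
Then \(\rho[h(c)]=h'(m_{a,b}(c))\), because \(h\) is an order embedding. The points whose images lie in \(h'(\beta)\), in \(h'(\alpha)\) and in \(\emptyset\) form the sets \(h(a)\), \(h(b)\) and \(h(a)\cap h(b)\). This proves (ii).
\end{proof}

\section{The lower bound of complexity}

\subsection{Closed sets}

An \emph{instance} \(\Phi\) consists of disjoint lists of propositional variables \(X=(x_1,\dots,x_n)\), \(X'=(x_1',\dots,x_n')\) and \(Y\), and of three formulas \(\varphi_1,\varphi_2,\varphi_3\) in these variables. The formulas are in conjunctive normal form, and each clause has at most three literals, on distinct variables.

A set \(C\subseteq\{0,1\}^n\) is \emph{closed} if for every \(\sigma\in C\) and every \(i\leq3\) there is an assignment \(v\) which satisfies \(\varphi_i\) and has \(v(X)=\sigma\) and \(v(X')\in C\). The following lemma is a routine restatement of alternation.

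\begin{lemma}\label{closed}
It is \EXPTIME-hard to decide whether an instance has a nonempty closed set.
\end{lemma}

\begin{proof}
Every language in \EXPTIME\ is accepted by an alternating Turing machine working in polynomial space \cite{cks}. We may assume that all its computations halt, and that every nonfinal configuration has two successors, possibly equal. Given an input, we code configurations by strings of polynomial length \(n\).

The formula \(\varphi_3\) says that \(X'\) is the initial configuration. For \(i=1,2\), the formula \(\varphi_i\) says that one of the following holds:
\begin{itemize}
\item \(X\) is a final accepting configuration and \(X'=X\);
\item \(X\) is existential and \(X'\) is one of its successors;
\item \(X\) is universal and \(X'\) is its \(i\)-th successor.
\end{itemize}
These conditions have circuits of polynomial size. We turn them into clauses, using the variables \(Y\) for the gates.

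If the machine accepts, then the reachable configurations which lead to acceptance form a nonempty closed set. Conversely, a nonempty closed set contains the initial configuration. Every reachable configuration in it leads to acceptance, by induction on the height of its computation tree.
\end{proof}

\subsection{The network of an instance}

Let \(\Phi\) be an instance. We add new variables \(\Gamma=(u_1,\dots,u_6)\), \(\Gamma'=(u_1',\dots,u_6')\) and \(t_1,t_2,t_3\), and we put \(\varphi_i^+=\varphi_i\wedge u_1'\wedge\dots\wedge u_6'\). We say that \(\Gamma\) is \emph{true} under an assignment if all six of its variables are true, and similarly for \(\Gamma'\). A \emph{state literal} is a literal \(\lambda\) on a variable from \(X\) or \(\Gamma\). Its primed copy is denoted by \(\lambda'\).

A \emph{cube} is a set of at most five literals with no complementary pair. Let \(K\) consist of all cubes, ordered by reverse inclusion, and a new least element \(\bot\). This is a lattice of polynomial size, and its top is the empty cube. The join of two cubes is their intersection. Their meet is their union if this is a cube, and \(\bot\) otherwise.

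We define an additive map \(f:K\to K\) by \(f(\bot)=\bot\) and
\[
f(a)=\{\lambda:\lambda\text{ is a state literal and }\lambda'\in a\}.
\]
If \(c\) is a cube consisting of state literals, then \(f^\sharp(c)=\{\lambda':\lambda\in c\}\). For every other \(c\in K\) we have \(f^\sharp(c)=\bot\).

We list the joins and meets which we want to enforce, and call them \emph{requirements}:
\begin{enumerate}
\item[(C1)] the join of \(\{z\}\) and \(\{\neg z\}\), for every variable \(z\);
\item[(C2)] the meet of \(a\) and \(\{\lambda\}\), for every cube \(a\) with at most four literals and every literal \(\lambda\);
\item[(C3)] the meet of \(\{u_1,\dots,u_5\}\) and \(\{u_6,t_i\}\cup\{\neg\lambda:\lambda\in\kappa\}\), for every \(i\) and every clause \(\kappa\) of \(\varphi_i^+\).
\end{enumerate}
The joins in (C1) equal \(\top\) and the meets in (C3) equal \(\bot\). So (C3) demands \(\varphi_i^+\) wherever \(\Gamma\) and \(t_i\) are true. The list \(\Gamma\) is too long to fit into a cube. This keeps the formulas from creating inclusions which are absent from the order of \(K\).

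The network \(\N_\Phi\) has \(K_1=K_2=K\) and \(O_{12}=O_{21}=\{0,f\}\). It has one switch \(p\geq3\) for every requirement. For \(q=1,2\) we put
\begin{align*}
O_{pq}&=\{0,\ j_{a,b}\}&&\text{if \(p\) belongs to the join of \(a\) and \(b\)},\\
O_{qp}&=\{0,\ m_{a,b},\ m_{a,\bot},\ m_{\bot,b},\ m_{\bot,\bot}\}&&\text{if \(p\) belongs to the meet of \(a\) and \(b\)}.
\end{align*}
All the other sets of maps are \(\{0\}\). Conditions (N1)--(N3) hold, and \(\N_\Phi\) can be computed in polynomial time.

By Lemma~\ref{enforce}, the maps \(m_{a,\bot}\), \(m_{\bot,b}\), \(m_{\bot,\bot}\) impose no condition. We include them only for Theorem~\ref{axioms}. A switch can always be represented on a two-element set. So, again by Lemma~\ref{enforce}, set representations \(h_1,h_2\) of \(K\) extend to a representation of \(\N_\Phi\) exactly when both preserve the required joins and meets, and \(f\) is realized in both directions.

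\begin{lemma}\label{complete}
If \(\Phi\) has a nonempty closed set, then \(\N_\Phi\) has a representation.
\end{lemma}

\begin{proof}
Let \(C\) be nonempty and closed. Let \(V\) be the set of assignments \(v\) to all the variables such that:
\begin{enumerate}
\item[(V1)] if \(\Gamma\) is true, then \(v(X)\in C\);
\item[(V2)] if \(\Gamma'\) is true, then \(v(X')\in C\);
\item[(V3)] for every \(i\), if \(\Gamma\) and \(t_i\) are true, then \(v\) satisfies \(\varphi_i^+\).
\end{enumerate}
Let \(h(\bot)=\emptyset\). For a cube \(a\), let \(h(a)\) be the set of those \(v\in V\) which satisfy all literals of \(a\). Then \(h\) preserves the joins and meets in (C1) and (C2), and by (V3) also those in (C3).

We show that \(h\) is an order embedding. Every consistent set of at most six literals is satisfied in \(V\). Indeed, if the set is \(\Gamma\), we choose \(v(X)\in C\) and make the remaining variables false. If it is \(\Gamma'\), we choose \(v(X')\in C\) and make the remaining variables false. In any other case we can make one variable of \(\Gamma\) and one variable of \(\Gamma'\) false. Hence \(h(a)\neq\emptyset\) for every cube \(a\). If \(c\) is a cube and \(\lambda\in c-a\), then \(a\cup\{\neg\lambda\}\) is consistent, so \(h(a)\not\subseteq h(c)\).

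It remains to realize \(f\), since we can then take \(h_1=h_2=h\). For \(v,w\in V\), let \(v\mathrel{\rho}w\) hold if \(w(X)=v(X')\) and \(w(\Gamma)=v(\Gamma')\).

Clearly \(\rho[h(a)]\subseteq h(f(a))\). Let \(a\) be a cube and \(w\in h(f(a))\). We put \(v(X')=w(X)\) and \(v(\Gamma')=w(\Gamma)\), which agrees with \(a\). Since \(a\) has at most five literals, we can complete \(v\) so that it satisfies \(a\) and some variable of \(\Gamma\) is false. Then (V1) and (V3) are vacuous for \(v\), and (V2) follows from (V1) for \(w\). So \(v\in h(a)\) and \(w\in\rho[h(a)]\).

Now let \(v\in V\), and let \(\lambda\) be a literal which is not a state literal. We claim that some \(w\in\rho[v]\) satisfies \(\lambda\). The values \(w(X)\) and \(w(\Gamma)\) are prescribed, and (V1) for \(w\) follows from (V2) for \(v\). Suppose first that \(\Gamma\) is true under \(w\) and \(\lambda=t_i\). Since \(C\) is closed, we can choose \(w(X')\in C\) and \(w(Y)\) so that \(\varphi_i\) holds. We make \(\Gamma'\) and \(t_i\) true and the other two variables \(t_j\) false. In every other case we satisfy \(\lambda\) and make all the remaining variables false, and then (V2) and (V3) are vacuous. This proves the claim.

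In particular, \(\rho[v]\) is never empty. So for a cube \(c\) of state literals we have \(\rho[v]\subseteq h(c)\) iff \(v\in h(f^\sharp(c))\). For every other \(c\in K\), the claim shows that \(\rho[v]\subseteq h(c)\) never holds, in agreement with \(f^\sharp(c)=\bot\).
\end{proof}

\begin{lemma}\label{sound}
If \(\N_\Phi\) has a representation on sets \(V_p\), then \(\Phi\) has a nonempty closed set with at most \(|V_1|+|V_2|\) elements.
\end{lemma}

\begin{proof}
Let \(V\) be the disjoint union of \(V_1\) and \(V_2\), and let \(h(a)=h_1(a)\cup h_2(a)\). Let \(\rho\) be the union of two relations which realize \(f\) in the two directions. Then \(h\) is a set representation which preserves the required joins and meets, and \(\rho\) realizes \(f\).

By (C1) and (C2), the sets \(h(\{z\})\) and \(h(\{\neg z\})\) partition \(V\) for every variable \(z\). So every point \(v\) determines an assignment, which we also denote by \(v\). By (C2) and induction, \(v\in h(a)\) iff \(v\) satisfies the cube \(a\). By (C3), every point satisfies (V3). We put
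\[
C=\{v(X): v\in V\text{ and }\Gamma\text{ is true under }v\}.
\]
This set is nonempty, because \(\{u_1,\dots,u_5\}\not\leq\{\neg u_6\}\) and \(h\) is an order embedding.

We use three properties of \(\rho\).
\begin{itemize}
\item If \(v\mathrel{\rho}w\), then \(w(X)=v(X')\) and \(w(\Gamma)=v(\Gamma')\), since \(f(\{\lambda'\})=\{\lambda\}\) for state literals \(\lambda\).
\item Every point has a predecessor, since \(f(\top)=\top\).
\item For each \(i\), every point has a successor at which \(t_i\) is true, since \(f^\sharp(\{\neg t_i\})=\bot\).
\end{itemize}
Let \(\Gamma\) be true under \(v\), and let \(i\leq3\). We take a predecessor of \(v\), and a successor \(w\) of this predecessor at which \(t_i\) is true. Then \(w(X)=v(X)\) and \(\Gamma\) is true under \(w\). So \(w\) satisfies \(\varphi_i^+\). In particular \(\Gamma'\) is true under \(w\), and any successor of \(w\) shows that \(w(X')\in C\). Hence \(C\) is closed.
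\end{proof}

\subsection{The main theorems}

Propositions~\ref{rep-emb} and~\ref{emb-rep} and Lemmas~\ref{complete} and~\ref{sound} together give:
\begin{equation}\label{reduction}
\A(\N_\Phi)\text{ is embeddable}\quad\text{iff}\quad\Phi\text{ has a nonempty closed set.}
\end{equation}

\begin{theorem}\label{main}
The embedding problem is \EXPTIME-complete under polynomial-time many-one reductions. It remains so for commutative lattice-ordered algebras with exactly four elements \(a\leq1\).
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper}(i). The algebra \(\A(\N_\Phi)\) has the stated properties and can be computed from \(\Phi\) in polynomial time. So the lower bound follows from \eqref{reduction} and Lemma~\ref{closed}.
\end{proof}

\begin{theorem}\label{size}
There are \(\varepsilon>0\) and arbitrarily large finite embeddable algebras \(\A\) such that every residuated Boolean algebra into which \(\A\) embeds has at least \(2^{2^{|A|^\varepsilon}}\) elements.
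\end{theorem}

\begin{proof}
For \(n\geq2\), let all three formulas of \(\Phi\) say that \(X'=X+1\) modulo \(2^n\), again with variables \(Y\) for the gates of a circuit. The only nonempty closed set is \(\{0,1\}^n\). So \(\A=\A(\N_\Phi)\) is embeddable, and \(n\leq|A|\leq n^s\) for a constant \(s\).

Let \(\A\) embed into a finite residuated Boolean algebra with \(N\) atoms. Then it embeds into the complex algebra of a frame with \(N\) points. By Proposition~\ref{emb-rep} and Lemma~\ref{sound}, \(N\geq2^n\). We take \(\varepsilon=1/s\).
\end{proof}

For the last theorem we consider subalgebras with few generators, as J\'onsson \cite{jonsson} does for representable relation algebras.

\begin{theorem}\label{axioms}
\begin{enumerate}[(i)]
\item No first-order sentence defines embeddability, even among finite unital residuated groupoids.
\item For every \(k\geq1\) there is a finite unital residuated groupoid which is not embeddable, although all its subalgebras with at most \(k\) generators are. So no set of universal sentences with at most \(k\) variables each defines embeddability.
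\end{enumerate}
\end{theorem}

\begin{proof}
A fixed first-order sentence can be evaluated in polynomial time, and \(\PTIME\neq\EXPTIME\) by the time hierarchy theorem. So (i) follows from Theorem~\ref{main}.

For (ii), let \(n=1\), let \(\varphi_2\) and \(\varphi_3\) have no clauses, and let
\[
\varphi_1=y_1\wedge(\neg y_1\vee y_2)\wedge\dots\wedge(\neg y_{k-1}\vee y_k)\wedge\neg y_k .
\]
This formula is unsatisfiable, so \(\A=\A(\N_\Phi)\) is not embeddable.

Let \(\kappa\) be one of the \(k+1\) clauses of \(\varphi_1\). Let \(a,b\) be the two cubes of its requirement (C3), and let \(p\) be its switch. Deleting \(m_{a,b}\) from \(O_{1p}\) and \(O_{2p}\) gives a network \(\N_\kappa\) with the same numbers \(d_1,\dots,d_r\). It enforces only the requirements of the instance which has the same variables as \(\Phi\) but lacks the clause \(\kappa\). In that instance \(\varphi_1\) is satisfiable, so the set \(\{0,1\}\) is closed. By Lemma~\ref{complete} and Proposition~\ref{rep-emb}, \(\A(\N_\kappa)\) is embeddable.

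We show that \(\A(\N_\kappa)\) is a subalgebra of \(\A\). In \(O_{qp}\), for \(q=1,2\), the map \(m_{a,b}\) is nonzero and lies strictly below \(m_{a,\bot}\) and \(m_{\bot,b}\). So the bounds of this level do not change. Every value of \(\circ\) in this level is \(0\). A value of \(\to\) in this level, other than the top, has the form \(c\to c'\) with \(c\in K_q-\{\bot\}\) and \(c'\in K_p-\{\top\}\). Suppose that \(m_{a,b}(c)\leq c'\). Since \(a\wedge b=\bot\), we have \(m_{a,b}(c)\neq\bot\). Hence \(m_{a,b}(c)=c'\), and this element is \(\alpha\) or \(\beta\). In the first case \(m_{\bot,b}(c)=c'\), and in the second case \(m_{a,\bot}(c)=c'\). So \(c\to c'\) is never \(m_{a,b}\).

It follows that \(\cdot\) and \(\to\) on the lattice \(D\) of \(\N_\kappa\) are the restrictions of those of \(\N_\Phi\). The same holds for joins, and for meets of compatible elements. By Lemma~\ref{compatible}(i), no other meets occur in \eqref{residual}. So \(\A(\N_\kappa)\) is a subalgebra of \(\A\).

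Different clauses remove disjoint sets of elements from \(\A\). Therefore any \(k\) elements lie in one of the \(k+1\) subalgebras \(\A(\N_\kappa)\), and they generate an embeddable algebra. Finally, a universal sentence with at most \(k\) variables which holds in all these subalgebras holds in \(\A\).
\end{proof}

We end with the logical form of this result. A sequent is \emph{multiplicative} if both its sides are formulas built from variables by \(\otimes,\ld,/,1\). A \emph{rule} consists of finitely many multiplicative premises, possibly none, and a multiplicative conclusion. It is used with all its substitution instances. Consequence in BFNL means consequence over all residuated Boolean algebras.

\begin{corollary}
No extension of NL1 by a set of rules with a bounded number of variables has the same finitary consequence relation as BFNL on multiplicative sequents.
\end{corollary}

\begin{proof}
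Suppose that such rules exist, with at most \(k\) variables each, and let \(\A\) be the algebra from Theorem~\ref{axioms}(ii). The rules hold in all residuated Boolean algebras. So they hold in all embeddable algebras, and hence in \(\A\).

We take a variable \(p_a\) for every \(a\in A\). Let \(\Delta\) contain \(p_a\Rightarrow p_b\) for all \(a\leq b\). Let it also contain both directions of \(p_1\Leftrightarrow 1\) and of \(p_{a*b}\Leftrightarrow p_a*p_b\), for all \(a,b\) and \(*\in\{\otimes,\ld,/\}\). If \(a\not\leq b\), then \(\A\) shows that \(p_a\Rightarrow p_b\) does not follow from \(\Delta\). So some valuation in a residuated Boolean algebra satisfies \(\Delta\) and refutes this sequent. These valuations, one for each pair \(a\not\leq b\), give an embedding of \(\A\) into a product of residuated Boolean algebras. This is a contradiction.
\end{proof}

The corollary concerns derivations from assumptions. Our argument does not decide whether the multiplicative theorems of BFNL are finitely axiomatizable over NL1. We also leave open whether the embedding problem stays hard for algebras with only three elements \(a\leq1\).

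\end{document}
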